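\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\range}{\mathrm{range}}
\newcommand{\diag}{\mathrm{diag}}

\title{Spectral Classification of Double and Multiple Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the inverse eigenvalue problem for several classes of symmetric saddle-point matrices. Consider block-tridiagonal matrices with a positive definite leading block, zero remaining diagonal blocks, and subdiagonal blocks of full row rank. Their spectra are exactly the unions of sequences that start with a positive number, alternate in sign, and strictly decrease in modulus, where the number of sequences of length at least $j$ is the size of the $j$th block. With four or more blocks, this can be more restrictive than Weyl interlacing. The result is a case of a theorem that describes the spectra of saddle-point matrices with semidefinite diagonal blocks in terms of signed controllability indices. For block-tridiagonal matrices with blocks of equal size, we also solve the problem when any prescribed set of diagonal blocks after the first is zero. For unregularized systems, we determine all spectra that positive definite block-diagonal preconditioners can produce in the block-tridiagonal case, and all pairs of enclosing intervals in the block-arrow case.
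\end{abstract}

\section{Introduction}

Much of the analysis of saddle-point systems concerns the location of their eigenvalues. Enclosing intervals go back to Rusten \& Winther \cite{rw92}, and they have been extended to double and multiple saddle-point systems in, e.g., \cite{bb18,bb26,bmpp25,bg23,sz19}. Recently, Bradley \& Greif \cite{bg26} organized the double saddle-point systems found in applications into two forms, and asked which of their properties are not inherited from classical saddle-point theory. The two forms are the block-arrow matrix $\sA$ and the case $k=3$ of the block-tridiagonal matrix $\sT_k$:
\begin{equation}\label{eq:forms}
\sA=\begin{bmatrix}A_1&B_1^T&B_2^T\\ B_1&-A_2&0\\ B_2&0&-A_3\end{bmatrix},\qquad
\sT_k=\begin{bmatrix}A_1&B_1^T&&\\ B_1&-A_2&\ddots&\\ &\ddots&\ddots&B_{k-1}^T\\ &&B_{k-1}&(-1)^{k-1}A_k\end{bmatrix}.
\end{equation}
Each $A_j\in\mathbb{R}^{n_j\times n_j}$, $n_j\ge1$, is symmetric positive semidefinite. We call $\sT_k$ \emph{unregularized} if $A_1\succ0$, the other $A_j$ are zero, and every $B_j$ has full row rank. We call $\sA$ \emph{unregularized} if $A_1\succ0$, $A_2=A_3=0$, and the rows of $B_1$ and $B_2$ together are linearly independent.

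As observed in \cite{bg26}, permutations and block negations do not in general turn one form into the other. This suggests classifying the forms under all orthogonal changes of basis, which amounts to the following question: \emph{given the block sizes and the positions of the zero diagonal blocks, which lists of real numbers occur as the spectrum?} Our answers are phrased in terms of one notion.

\begin{definition}
A \emph{chain} of sign $\eta=\pm1$ and length $\ell$ is a sequence of real numbers with
\[
\eta\lambda_1>-\eta\lambda_2>\eta\lambda_3>\dots>(-1)^{\ell-1}\eta\lambda_\ell>0.
\]
In a \emph{weak chain}, each $>$ is replaced by $\ge$.
\end{definition}

We show that the spectra of unregularized matrices $\sT_k$ are exactly the unions of $n_1$ chains of sign $+$, of which $n_j$ have length at least $j$ (Theorem~\ref{thm:unreg}). This follows from a general result, Theorem~\ref{thm:main}. A saddle-point matrix with semidefinite diagonal blocks is, up to a direct summand with symmetric spectrum, described by a diagram of signs. The spectra that go with a diagram are exactly the lists that can be written into its rows as chains. When all blocks of $\sT_k$ have the same size, we also answer the question for every prescribed set of zero blocks among $A_2,\dots,A_k$ (Theorem~\ref{thm:square}). In both cases the matrix is orthogonally similar to a matrix of the same form in which every block is diagonal.

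The closest earlier result is that of Holtz \cite{h05}, who proved the case $n_1=\dots=n_k=1$ of Theorem~\ref{thm:unreg}. Particular unions of chains appear as the spectra of ideally preconditioned matrices in Murphy, Golub \& Wathen \cite{mgw00} and in Sogn \& Zulehner \cite[Theorem 2.3]{sz19}. For general block sizes, the classical tool is Weyl's interlacing theorem for low-rank perturbations, whose converse is due to Thompson \cite{t76}. We determine exactly when interlacing tells the whole story for unregularized $\sT_k$. We are not aware of an earlier solution of the block problem.

Several of our tools are borrowed. The diagram records controllability indices, in the manner of the staircase forms used for dissipative matrices \cite{aam23}, and Theorem~\ref{thm:main} is a symmetric relative of Rosenbrock's structure theorem \cite{r70}. Signed diagrams and the order in which we compare them come from the theory of nilpotent orbits \cite{d82}. The insertion rule of Section~\ref{sec:test} is essentially one used in that theory \cite{t05,y97}, and our deletion argument is modeled on the proof of the Gale--Ryser theorem \cite{r57}.

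Section~\ref{sec:diagrams} defines the diagrams, and Section~\ref{sec:spectral} characterizes the corresponding spectra. We apply the characterization to the matrices \eqref{eq:forms} in Section~\ref{sec:classes} and to block-diagonal preconditioning in Section~\ref{sec:prec}. Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation} All lists are counted with multiplicity. For a list $\Lambda$, we write $p_1\ge p_2\ge\cdots$ for its positive entries and $\nu_1\ge\nu_2\ge\cdots$ for the moduli of its negative entries. The number of entries at which a polynomial $g$ is positive is denoted by $\#_\Lambda(g)$.

\section{Signed diagrams of saddle-point matrices}\label{sec:diagrams}

The matrix $\sA$, and the matrix $\sT_k$ with its odd-numbered blocks listed first, are of the form
\begin{equation}\label{eq:K}
\sK=\begin{bmatrix}H&B^T\\ B&-C\end{bmatrix}\in\mathbb{R}^{N\times N},\qquad H\succeq0,\quad C\succeq0.
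\end{equation}
We make no assumption on the relative sizes of $H$ and $C$. Let
\[
\sD=\diag(H,-C),\qquad \sB=\sK-\sD,\qquad \Sigma=\diag(I,-I).
\]
A vector $x$ \emph{has sign} $\ep=\pm1$ if $\Sigma x=\ep x$. Multiplication by $\sD$ preserves the sign, and multiplication by $\sB$ reverses it. Put $W_0=\{0\}$ and
\[
W_j=\range(\sD)+\sB\,\range(\sD)+\dots+\sB^{j-1}\range(\sD),\qquad j\ge1.
\]
We call $\sK$ \emph{controllable} if $W_N=\mathbb{R}^N$. Nothing is lost by this restriction. The spaces $W_N$ and $W_N^\perp$ are invariant under $\Sigma$, $\sD$ and $\sB$. On the first, $\sK$ is a controllable saddle-point matrix. On the second it equals $\sB$, which anticommutes with $\Sigma$, so that part of the spectrum is symmetric about the origin.

\begin{definition}
A \emph{signed diagram} $Y$ is a finite unordered collection of left-aligned rows of cells. Each cell carries a sign, and the signs alternate along each row. We write $D_j^\ep(Y)$ for the number of cells of sign $\ep$ in columns $j,j+1,\dots$. A \emph{filling} of $Y$ places a real number in each cell, with the sign of that cell, so that each row is a chain.
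\end{definition}

The numbers $D_j^\ep(Y)$ determine $Y$. A cell either ends its row or is followed by a cell of the opposite sign. Hence
\begin{equation}\label{eq:E}
E_j^\ep(Y):=D_j^\ep(Y)-D_{j+1}^{-\ep}(Y)
\end{equation}
is the number of rows of length at least $j$ that end with the sign $\ep$.

Let $\sK$ be controllable, and choose an ordered basis of $\range(\sD)$ whose vectors $e$ each have a sign. Scan the vectors $\sB^se$ by increasing $s$, and for fixed $s$ in the order of the basis. Keep those that are independent of their predecessors. If $\sB^se$ is discarded, then so is $\sB^{s+1}e$. The vectors kept are therefore $e,\sB e,\dots,\sB^{\ell_e-1}e$ for each $e$, and their signs form a row. We call the collection of these rows the \emph{diagram of} $\sK$ and denote it by $Y(\sK)$. Since the vectors in the first $j$ columns form a basis of $W_j$,
\begin{equation}\label{eq:dim}
D_j^\ep(Y(\sK))=\dim\{x:\ \Sigma x=\ep x,\ x\perp W_{j-1}\}.
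\end{equation}
In particular, the diagram does not depend on the basis.

\begin{example}\label{ex:unreg}
For an unregularized $\sT_k$, the space $W_j$ consists of the vectors supported on the first $j$ blocks. Column $j$ of the diagram thus has $n_j$ cells, all of sign $(-1)^{j-1}$. The block sizes $(2,1,1,1)$, for instance, give the rows $(+-+-)$ and $(+)$.
\end{example}

\section{Spectral properties of matrices with a given diagram}\label{sec:spectral}

\subsection{A single chain}

By a Jacobi matrix we mean a symmetric tridiagonal matrix with positive off-diagonal entries. The case $\alpha=0$ of the next lemma is due to Holtz \cite[Corollary 2]{h05}. The general case adds a splitting of partial fractions, a device familiar from inverse problems on trees \cite{d89}.

\begin{lemma}[Realization of a chain]\label{lem:chain}
Let $\lambda_1,\dots,\lambda_\ell$ be a chain of sign $\eta$. Let $\alpha,\beta\ge0$ be integers, not both odd, with $\alpha+\beta=\ell-1$. Then the chain is the spectrum of a Jacobi matrix whose only nonzero diagonal entry is in position $\alpha+1$ and has sign $\eta$.
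\end{lemma}

\begin{proof}
Let $\chi(z)=\prod_j(z-\lambda_j)$ and $\psi(z)=\frac12\big(\prod_j(z+\lambda_j)-\chi(z)\big)$. The residue of $\psi/\chi$ at $\lambda_i$ is
\[
\lambda_i\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.
\]
The factor with index $j$ is negative exactly when $j<i$, so every residue has sign $\eta$. The sum $a$ of the residues, which is the coefficient of $z^{\ell-1}$ in $\psi$, also has sign $\eta$. It follows that the zeros of $\psi$ strictly interlace those of $\chi$, and that
\[
a\,\frac{\chi(z)}{\psi(z)}=z-c-f(z),\qquad f(z)=\sum_{i=1}^{\ell-1}\frac{w_i}{z-\tau_i},
\]
with distinct real $\tau_i$ and with $w_i>0$. The function $(\chi+\psi)/\psi$ is odd. Hence $c=a$ and $f$ is odd.

The poles of $f$ come in pairs $\pm\tau$ of equal weight, together with a pole at zero if $\ell-1$ is odd. Since $\alpha$ and $\beta$ are not both odd, we can distribute the terms so that $f=f_1+f_2$, where $f_1$ and $f_2$ are odd and have $\alpha$ and $\beta$ poles. By the classical reconstruction of a Jacobi matrix from its spectral measure, each nonzero $f_i$ equals $b_i^2e_1^T(zI-Z_i)^{-1}e_1$ for a unique $b_i>0$ and a unique Jacobi matrix $Z_i$ whose eigenvalues are the poles of $f_i$. Negating the diagonal of $Z_i$ gives the function $-f_i(-z)=f_i(z)$, so that diagonal is zero.

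Place $Z_1$ in reverse order, the entry $a$, and $Z_2$ along the diagonal, and couple them by $b_1$ and $b_2$. The resulting Jacobi matrix has characteristic polynomial
\[
\det(zI-Z_1)\det(zI-Z_2)\,(z-a-f(z))=\chi(z).\qedhere
\]
\end{proof}

\subsection{The general case}

A \emph{test polynomial of type} $(j,\ep)$, where $j\ge1$ and $\ep=\pm1$, is a polynomial
\[
g(z)=\ep z\prod_{i=1}^{j-1}(t_i^2-z^2),\qquad t_1,\dots,t_{j-1}\ge0.
\]

\begin{theorem}[Spectra of saddle-point matrices with a given diagram]\label{thm:main}
Let $Y$ be a signed diagram with $N$ cells, and let $\Lambda$ be a list of $N$ real numbers. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda$ is the spectrum of a controllable matrix \eqref{eq:K} with diagram $Y$;
\item $\#_\Lambda(g)\ge D_j^\ep(Y)$ for all $j,\ep$ and all test polynomials $g$ of type $(j,\ep)$;
\item $Y$ has a filling by the entries of $\Lambda$.
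\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) implies (ii).} Let $x\ne0$ have sign $\ep$. By controllability there is a least $m\ge1$ with $\sD\sB^{m-1}x\ne0$. For $0\le s\le m-1$, the vector $y_s=\sK^sx$ equals $\sB^sx$ and has sign $(-1)^s\ep$. Since $y_s^T\sB y_s=0$, we have $x^T\sK^{2s+1}x=y_s^T\sD y_s$. This is zero for $s<m-1$. For $s=m-1$ it is nonzero and has the sign of $y_s$, because $H$ and $C$ are semidefinite. Thus
\begin{equation}\label{eq:moments}
x^T\sK^{2s+1}x=0\quad(0\le s<m-1),\qquad \ep(-1)^{m-1}x^T\sK^{2m-1}x>0.
\end{equation}

Suppose that $g$ has type $(j,\ep)$ and $\#_\Lambda(g)<D_j^\ep(Y)$. By \eqref{eq:dim}, some $x\ne0$ of sign $\ep$ is orthogonal to $W_{j-1}$ and lies in the span of the eigenvectors of $\sK$ with $g(\lambda)\le0$. Orthogonality to $W_{j-1}$ means that $m\ge j$. The polynomial $g$ is odd, with leading term $\ep(-1)^{j-1}z^{2j-1}$, so \eqref{eq:moments} gives $x^Tg(\sK)x\ge0$. As $g(\sK)$ is negative semidefinite on the span in question, $g(\sK)x=0$.

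Now $h(z)=(-z^2)^{m-j}g(z)$ is odd, with leading term $\ep(-1)^{m-1}z^{2m-1}$. By \eqref{eq:moments}, $x^Th(\sK)x>0$. This contradicts $h(\sK)x=0$.

\textbf{(ii) implies (iii).} We use induction on $N$, the case $N=0$ being trivial. The inequalities with $j=1$ show that $\Lambda$ has exactly $D_1^\ep(Y)$ entries of sign $\ep$ and no zero entry. Let $t$ be the smallest modulus in $\Lambda$, and let $a_\ep\ge0$ be the multiplicity of $\ep t$. Let $\Lambda'$ be $\Lambda$ without the entries $\pm t$.

From a test polynomial $g$ of type $(j,\ep)$ we form two others. The first, $\hat g$, has the same type. It is obtained by replacing every $t_i\le t$ by a number that exceeds $t$ but is smaller than all moduli in $\Lambda'$. The second, $\tilde g(z)=(z^2-t^2)g(z)$, has type $(j+1,-\ep)$. Both have the same signs as $g$ on $\Lambda'$. Moreover, $\hat g(\ep t)>0>\hat g(-\ep t)$ and $\tilde g(\pm t)=0$. Therefore
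\begin{equation}\label{eq:two}
\#_\Lambda(\hat g)=\#_{\Lambda'}(g)+a_\ep,\qquad \#_\Lambda(\tilde g)=\#_{\Lambda'}(g).
\end{equation}
Applying (ii) to $\hat g$ and $\tilde g$, and using \eqref{eq:E}, we obtain
\begin{equation}\label{eq:step}
\#_{\Lambda'}(g)\ge D_j^\ep(Y)-\min\{a_\ep,E_j^\ep(Y)\}.
\end{equation}
For $j=1$ the left side is $D_1^\ep(Y)-a_\ep$. Hence $a_\ep\le E_1^\ep(Y)$, that is, at least $a_\ep$ rows of $Y$ end with the sign $\ep$.

For both signs $\ep$, select the $a_\ep$ longest rows of $Y$ that end with $\ep$. Delete the last cell of each selected row, and call the result $Y'$. The right side of \eqref{eq:step} is exactly $D_j^\ep(Y')$. By induction, $Y'$ has a filling by $\Lambda'$. Each row has lost at most one cell, so writing $\pm t$ in the deleted cells gives a filling of $Y$.

\textbf{(iii) implies (i).} Realize each row by Lemma~\ref{lem:chain} with $\alpha=0$, and take the direct sum. The coordinates correspond to the cells of $Y$. Listing those of sign $+$ first gives a matrix of the form \eqref{eq:K}. Its space $W_j$ is spanned by the coordinates in the first $j$ columns, so it is controllable and has diagram $Y$.
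\end{proof}

\subsection{A finite test}\label{sec:test}

For a list $\Lambda$ without zeros, we build a filled diagram $Y^*(\Lambda)$ by running through the distinct moduli $t$ in decreasing order. For each sign $\ep$, we append the copies of $\ep t$ to distinct rows that ended with $-\ep$ before this step, taking the longest rows first. Any copies left over start new rows.

\begin{proposition}[The extreme diagram of a list]
Let $\Lambda$ have $N$ entries, none of them zero, and let $Y$ have $N$ cells. The conditions of Theorem~\ref{thm:main} hold if and only if $D_j^\ep(Y)\le D_j^\ep(Y^*(\Lambda))$ for all $j$ and $\ep$.
\end{proposition}

\begin{proof}
It suffices to show that $D_j^\ep(Y^*(\Lambda))$ is the minimum of $\#_\Lambda(g)$ over the test polynomials of type $(j,\ep)$. It is a lower bound by Theorem~\ref{thm:main}, since $\Lambda$ fills $Y^*(\Lambda)$. We show by induction on $N$ that it is attained. This is clear for $j=1$ and for the empty list. Otherwise, define $\Lambda'$ and $a_\ep$ as above and let $Y'=Y^*(\Lambda')$. The insertion rule and \eqref{eq:E} give
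\[
D_j^\ep(Y^*(\Lambda))=D_j^\ep(Y')+\min\{a_\ep,E_{j-1}^{-\ep}(Y')\}
=\min\{D_j^\ep(Y')+a_\ep,\ D_{j-1}^{-\ep}(Y')\}.
\]
Both numbers in the last minimum are attained, by \eqref{eq:two} applied to minimizers for $\Lambda'$ of types $(j,\ep)$ and $(j-1,-\ep)$.
\end{proof}

\section{Spectra of double and multiple saddle-point matrices}\label{sec:classes}

\subsection{Double saddle-point matrices}

We first let $A_1\succ0$ and let each of $A_2,A_3$ be either zero or positive definite. For $\sT_3$ we assume that $n_1\ge n_2\ge n_3$, and that $B_j$ has full row rank whenever $A_{j+1}=0$. For $\sA$ we assume that $n_1\ge n_2+n_3$, and that the rows of those $B_j$ with $A_{j+1}=0$ are together linearly independent. The remaining $B_j$ are arbitrary.

\begin{corollary}[Spectra of $\sA$ and $\sT_3$]\label{cor:double}
Under these assumptions, a list is the spectrum of a matrix in one of the classes of Table~\ref{tab:double} if and only if it satisfies the conditions in the last column and has the right inertia. That inertia is $n_1$ positive and $n_2+n_3$ negative entries for $\sA$, and $n_1+n_3$ positive and $n_2$ negative entries for $\sT_3$.
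\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
class & rows of the diagram & conditions\\ \hline\hline
$\sA$, zero blocks of total size $z$ & $z\,(+-)$, $(n_1-z)\,(+)$, $(n_2+n_3-z)\,(-)$ & $p_i>\nu_{n_2+n_3-z+i}$, $i\le z$\\ \hline
$\sT_3$, $A_2\succ0$, $A_3\succ0$ & $(n_1+n_3)\,(+)$, $n_2\,(-)$ & none\\ \hline
$\sT_3$, $A_2=0$, $A_3\succ0$ & $n_2\,(+-)$, $(n_1-n_2+n_3)\,(+)$ & $p_i>\nu_i$, $i\le n_2$\\ \hline
$\sT_3$, $A_2\succ0$, $A_3=0$ & $n_3\,(-+)$, $n_1\,(+)$, $(n_2-n_3)\,(-)$ & $\nu_i>p_{n_1+i}$, $i\le n_3$\\ \hline
$\sT_3$, $A_2=A_3=0$ & $n_3\,(+-+)$, $(n_2-n_3)\,(+-)$, $(n_1-n_2)\,(+)$ & the two preceding lines\\ \hline
\end{tabular}
\caption{Diagrams and spectra of double saddle-point matrices. Each row of a diagram is preceded by its multiplicity.}\label{tab:double}
\end{table}

\begin{proof}
The space $W_1$ is spanned by the definite blocks. By the rank assumptions, each further $W_j$ adds the zero blocks adjacent to those already present. This gives the diagrams. A filling matches distinct entries of one sign with distinct entries of larger modulus and the other sign, and sorting these matchings gives the inequalities.

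Conversely, pair the entries as the inequalities indicate. In the last class, use the chains $(p_i,-\nu_i,p_{n_1+i})$ for $i\le n_3$. Realize the chains by Lemma~\ref{lem:chain}. The size assumptions allow their coordinates to be assigned to the three blocks, which gives a matrix of the class.
\end{proof}

\begin{remark}
Corollary~\ref{cor:double} compares the two forms up to orthogonal similarity. Every unregularized $\sT_3$ with $n_2\ge2$ is orthogonally similar to an unregularized $\sA$ with leading block of size $n_1+n_3$. In the other direction, take an unregularized $\sA$, and let $m=n_2+n_3$ and $1\le r\le m\le n_1-r$. Then $\sA$ is orthogonally similar to an unregularized $\sT_3$ with block sizes $(n_1-r,m,r)$ if and only if $\nu_i>p_{n_1-r+i}$ for all $i\le r$.
\end{remark}

\subsection{Unregularized multiple saddle-point matrices}

\begin{theorem}[Spectra of unregularized $\sT_k$]\label{thm:unreg}
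Let $n_1\ge\dots\ge n_k\ge1$, and let $\Lambda$ be a list of $n_1+\dots+n_k$ real numbers. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda$ is the spectrum of an unregularized $\sT_k$ with these block sizes;
\item for $1\le j\le k$, every monic odd polynomial $g$ of degree $2j-1$ with real zeros satisfies
\[
\#_\Lambda(g)\ge n_j+n_{j+2}+n_{j+4}+\cdots;
\]
\item $\Lambda$ is a union of $n_1$ chains of sign $+$, of which exactly $n_j$ have length at least $j$ for $1\le j\le k$.
\end{enumerate}
The matrix in (i) can be chosen so that all of its blocks are (rectangular) diagonal.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:main} to the diagram of Example~\ref{ex:unreg}. Statement (ii) consists of the inequalities of types $(j,(-1)^{j-1})$. Those of types $(j,(-1)^j)$ are vacuous for $j\ge k$. For $j<k$ they follow from type $(j+1,(-1)^j)$ by taking $t_j$ large. In the direct sum that realizes a filling, list the coordinates column by column, with longer rows first. The result is an unregularized $\sT_k$ with diagonal blocks.
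\end{proof}

For an unregularized $\sT_k$, the matrices $\sT_k$ and $-\Sigma\sT_k\Sigma$ differ by a positive semidefinite matrix of rank $n_1$. Weyl's theorem therefore gives the non-strict form of
\begin{equation}\label{eq:weyl}
p_i>\nu_i\qquad\text{and}\qquad\nu_i>p_{n_1+i}\qquad\text{whenever these entries exist.}
\end{equation}

\begin{corollary}[When interlacing suffices]
The spectrum of an unregularized $\sT_k$ has $n_1+n_3+\cdots$ positive and $n_2+n_4+\cdots$ negative entries, and it satisfies \eqref{eq:weyl}. These conditions characterize the spectra if and only if $k\le3$ or $n_{k-2}=n_1$.
\end{corollary}

\begin{proof}
In a union of $n_1$ chains of sign $+$, every negative entry has its own predecessor, and so do all but $n_1$ of the positive entries. This gives \eqref{eq:weyl}. If $k\le3$ or $n_{k-2}=n_1$, then the sequences
\[
p_c,\ -\nu_c,\ p_{c+n_1},\ -\nu_{c+n_1},\ \dots\qquad(1\le c\le n_1)
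\]
have the lengths required by Theorem~\ref{thm:unreg}, and \eqref{eq:weyl} makes them chains.

If $k\ge4$ and $n_{k-2}<n_1$, the diagram has a row of length $k$ and a row of length $\ell\le k-3$. Change these lengths to $k-2$ and $\ell+2$, and fill column $j$ with $(-1)^{j-1}(k+1-j)$. The resulting list has the right inertia and satisfies \eqref{eq:weyl}. A chain of length $k$ drawn from it must use the modulus $1$, which occurs only $n_k-1$ times. The list is therefore not a spectrum.
\end{proof}

\begin{example}
For the block sizes $(2,1,1,1)$, both $(20,19,3,-2,-4)$ and $(20,9,1,-8,-10)$ are spectra. Their average $(20,14,2,-5,-7)$ satisfies \eqref{eq:weyl}, but it contains no chain of length four and so is not a spectrum. The set of ordered spectra of a triple saddle-point class can thus be nonconvex.
\end{example}

\subsection{Arbitrary regularization with blocks of equal size}

Let $R\subseteq\{1,\dots,k\}$ contain $1$. We denote by $\mathfrak T(n,R)$ the set of all matrices $\sT_k$ with $n\times n$ blocks and with $A_j=0$ for $j\notin R$. No rank or invertibility condition is imposed.

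\begin{definition}
A \emph{segmentation} is a partition of $\{1,\dots,k\}$ into intervals with two properties. Each interval contains exactly one index $r\in R$, and the numbers of its indices before and after $r$ are not both odd. A list is \emph{elementary} if it is a union of weak chains, one for each interval of some segmentation, each having the length of its interval and the sign $(-1)^{r-1}$.
\end{definition}

\begin{theorem}[Spectra of $\mathfrak T(n,R)$]\label{thm:square}
A list is the spectrum of a matrix in $\mathfrak T(n,R)$ if and only if it is a union of $n$ elementary lists. Every matrix in $\mathfrak T(n,R)$ is orthogonally similar to a matrix in $\mathfrak T(n,R)$ whose blocks are all diagonal.
\end{theorem}

The proof uses a rounding fact. An \emph{equitable splitting} of an integer array $X$ writes it as a sum of $n$ integer arrays, each entry of which is the floor or the ceiling of the corresponding entry of $X/n$. Part (ii) below is an instance of the integer decomposition property of totally unimodular systems \cite{bt78}.

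\begin{lemma}[Equitable splittings]\label{lem:round}
\begin{enumerate}[label=(\roman*)]
\item An integer triple with zero sum has, up to order, at most one equitable splitting into triples with zero sum.
\item An integer $3\times3$ array with zero row and column sums has an equitable splitting into arrays with zero row and column sums.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After the floors are subtracted, the pieces are $0$--$1$ triples with a common sum. They are either all equal, or each is determined by the position of its only $1$, or each is determined by the position of its only $0$. The number of pieces of each kind is then fixed by the totals.

(ii) The arrays with zero row and column sums that lie entrywise between $\lfloor X/n\rfloor$ and $\lceil X/n\rceil$ form a polytope, which contains $X/n$. Its constraints are those of a bipartite flow problem, so it has an integer point $X_1$. If $n>1$, then $(X-X_1)/(n-1)$ lies in the same polytope, and we continue by induction.
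\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
A weak chain is a limit of chains, and symmetric matrices with bounded spectra are bounded. By Lemma~\ref{lem:chain} and compactness, every elementary list is the spectrum of a matrix in $\mathfrak T(1,R)$. A direct sum of $n$ such matrices, with its coordinates interleaved, belongs to $\mathfrak T(n,R)$ and has diagonal blocks.

It remains to prove that the spectrum of $\sT_k\in\mathfrak T(n,R)$ is a union of $n$ elementary lists. These unions form a closed set. We may therefore assume that $A_r\succ0$ for $r\in R$ and that every $B_j$ is invertible. Since $1\in R$, the matrix is then controllable. Write $R=\{r_1<\dots<r_q\}$, and let $r_0=0$, $r_{q+1}=k+1$ and $\eta_i=(-1)^{r_i-1}$.

\textbf{Step 1: initial chains.} Let $\Pi$ be the orthogonal projector onto the blocks outside $R$. The spaces $W_j$ are unchanged if $\sB$ is replaced by $\Pi\sB$. We can thus construct $Y(\sT_k)$ by scanning the vectors $(\Pi\sB)^se$, where $e$ runs over the coordinate vectors of the blocks in $R$. Theorem~\ref{thm:main} splits the spectrum into families $\sF_1,\dots,\sF_q$, where $\sF_i$ consists of the $n$ chains of sign $\eta_i$ that belong to block $r_i$.

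Let $P_i$ and $Q_i$ be the numbers of positive and negative entries in $\sF_1\cup\dots\cup\sF_i$, with $P_0=Q_0=0$. We have $P_q=n\lceil k/2\rceil$ and $Q_q=n\lfloor k/2\rfloor$. The vectors generated from block $r_i$ are supported on the blocks strictly between $r_{i-1}$ and $r_{i+1}$. The vectors kept in the scan are independent, so counting dimensions for the first $i$ families and for the last $q-i$ families gives
\begin{equation}\label{eq:box}
n\Big\lceil\frac{r_i}2\Big\rceil\le P_i\le n\Big\lceil\frac{r_{i+1}-1}2\Big\rceil,\qquad
n\Big\lfloor\frac{r_i}2\Big\rfloor\le Q_i\le n\Big\lfloor\frac{r_{i+1}-1}2\Big\rfloor\qquad(1\le i\le q).
\end{equation}
In the next two steps we move entries between chains. Each $\sF_i$ will remain a family of $n$ weak chains of sign $\eta_i$, possibly empty, and \eqref{eq:box} will be preserved.

\textbf{Step 2: moves between families.} We arrange that $\delta_i:=P_i-Q_i$ lies in $[0,n]$ for every $i$. This already holds for $i=0$ and $i=q$. Suppose that $\delta_i>n$ on a maximal run of indices $i_0\le i<i_1$. Then $\delta_{i_0}>\delta_{i_0-1}$, so $\sF_{i_0}$ contains a chain of odd length that ends with a positive entry. Likewise, $\sF_{i_1}$ contains a chain of odd length that ends with a negative entry.

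Move whichever of these two last entries has the smaller modulus (either one, in a tie) to the end of the other chain. Both sequences remain weak chains. Either $P_i$ decreases by one throughout the run, or $Q_i$ increases by one throughout the run. In both cases \eqref{eq:box} survives, because before the move
\[
P_i\ge Q_i+n+1\ge n\Big\lceil\frac{r_i}2\Big\rceil+1,\qquad Q_i\le P_i-n-1\le n\Big\lfloor\frac{r_{i+1}-1}2\Big\rfloor-1.
\]
A maximal run with $\delta_i<0$ is treated in the same way, with the signs exchanged. There $Q_i$ decreases or $P_i$ increases, and \eqref{eq:box} survives because $Q_i\ge P_i+1$. Every move lowers $\sum_i\operatorname{dist}(\delta_i,[0,n])$, so the process ends.

\textbf{Step 3: moves within a family.} Suppose that two chains of $\sF_i$ have lengths $\ell\ge\ell'+3$. Merge them into one sequence of nonincreasing modulus, keeping the order within each chain. Some initial part of this sequence contains exactly two more entries from the first chain than from the second. Exchange the remainders of the two chains at that point. This gives weak chains of sign $\eta_i$ and of lengths $\ell'+2$ and $\ell-2$, and it lowers the sum of the squared lengths. No $P_i$ or $Q_i$ changes. We may therefore assume that the lengths within each family differ by at most two.

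\textbf{Step 4: assembly.} Define the \emph{weight} of a list with $P$ positive and $Q$ negative entries to be $(P,-Q,Q-P)$, and let $u_i=(P_i,-Q_i,-\delta_i)$. By Step 3, the weights of the chains in $\sF_i$ differ by at most one in each coordinate. They thus form an equitable splitting of $u_i-u_{i-1}$.

We construct $n$ \emph{strands}, each containing one chain from every family. We require that, for each $i$, the total weights of the first $i$ chains of the strands form an equitable splitting of $u_i$. Suppose this has been done up to $i-1$. Apply Lemma~\ref{lem:round}(ii) to the array with rows $u_{i-1}$, $u_i-u_{i-1}$ and $-u_i$. By Lemma~\ref{lem:round}(i), the first rows of the $n$ pieces are the weights of the current strands, and the second rows are the weights of the chains in $\sF_i$. Attach the chains to the strands according to these pieces. The third rows show that the requirement holds for $i$.

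Fix a strand, and let $c_i$ be the total length of its first $i$ chains. By Step 2, the positive entries of these chains outnumber the negative ones by $0$ or $1$. There are thus $\lceil c_i/2\rceil$ positive and $\lfloor c_i/2\rfloor$ negative entries. Dividing \eqref{eq:box} by $n$ gives $r_i\le c_i<r_{i+1}$, and we also have $c_q=k$.

The interval $\{c_{i-1}+1,\dots,c_i\}$ therefore contains $r_i$ and no other index of $R$. Its numbers of odd and even indices equal the numbers of positive and negative entries in the $i$th chain. If it had an odd number of indices on both sides of $r_i$, then most entries of that chain would have sign $-\eta_i$, which is impossible. The intervals form a segmentation, and the strand is an elementary list.
\end{proof}

\begin{remark}
The similarities in Theorems~\ref{thm:unreg} and~\ref{thm:square} cannot in general be block diagonal, since that would force $A_1$ to commute with $B_1^TB_1$.
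\end{remark}

In all of these results, only the signs of the entries and the order of their moduli matter. This is not true of saddle-point sparsity patterns in general, even for trees.

\begin{example}
Consider the tree formed by the path $5,3,1,4,2,8,9$ and the branch $4,6,7$. Take the symmetric $9\times9$ matrices whose off-diagonal entries vanish outside its edges, and whose diagonal is zero except for nonnegative entries at vertices $1$ and $2$. These are of the form \eqref{eq:K} after a permutation.

If all permitted entries equal $1$, the leading principal minors are
\[
\Delta_1,\dots,\Delta_9=1,\,1,\,-1,\,1,\,2,\,1,\,-2,\,1,\,2.
\]
Scale row and column $i$ by $\rho^i$. The $i$th elementary symmetric function of the eigenvalues is then $\rho^{i(i+1)}(\Delta_i+o(1))$ as $\rho\to0$. The eigenvalues are therefore asymptotic to $\rho^{2i}\Delta_i/\Delta_{i-1}$, where $\Delta_0=1$. For small $\rho$ their moduli are distinct, and their signs in order of decreasing modulus are $++--++--+$.

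However, $\Lambda_0=(5,5,-4,-4,3,3,-2,-2,1)$ is not a spectrum. No nonempty sublist of $\Lambda_0$ is symmetric about zero, so every component of the graph of a realizing matrix would contain vertex $1$ or $2$. The component of vertex $4$ would then contain a path with six vertices. A matrix whose graph is such a tree has at least six distinct eigenvalues, while $\Lambda_0$ has five. The set of spectra is closed, so lists near $\Lambda_0$ are not spectra either. Among them are lists with distinct moduli and the signs $++--++--+$.
\end{example}

\section{Preconditioning}\label{sec:prec}

In this section the matrices are unregularized. A \emph{preconditioner} is a symmetric positive definite matrix $\sP$ that is block diagonal with respect to the partition in \eqref{eq:forms}. We ask what such matrices can achieve, without regard to the cost of forming them.

\subsection{Preconditioners for $\sT_k$}

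\begin{corollary}[Attainable spectra, $\sP^{-1}\sT_k$]\label{cor:prec}
Fix an unregularized $\sT_k$. As $\sP$ ranges over all preconditioners, the spectra of $\sP^{-1}\sT_k$ are exactly the lists in Theorem~\ref{thm:unreg}.
\end{corollary}

\begin{proof}
The matrix $\sP^{-1/2}\sT_k\sP^{-1/2}$ is unregularized, which gives one inclusion. For the other, let $S_1=A_1$ and $S_{j+1}=B_jS_j^{-1}B_j^T$. Congruence by $\diag(S_j^{-1/2})$ makes $A_1=I$ and $B_jB_j^T=I$. Orthogonal changes of basis in blocks $k-1,\dots,1$, in that order, then make every $B_j$ equal to $[\,I\ \ 0\,]$. Hence every unregularized matrix with the same block sizes equals $X^T\sT_kX$ for an invertible block-diagonal $X$. Take $\sP=(XX^T)^{-1}$.
\end{proof}

Let $0<a\le b$ and $0<c\le d$. By Corollary~\ref{cor:prec}, some preconditioner places the spectrum of an unregularized $\sT_3$ in $[-b,-a]\cup[c,d]$ if and only if this set contains a chain of sign $+$ and length three. That is the case exactly when
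\begin{equation}\label{eq:triint}
a<d,\qquad c<b,\qquad c<d.
\end{equation}

\subsection{Preconditioners for $\sA$}

For an unregularized $\sA$, let $S_{ij}=B_iA_1^{-1}B_j^T$ and $S=[S_{ij}]_{i,j=1,2}\succ0$. Define $\theta\in(0,\pi/2]$ by
\[
\cos\theta=\max_{y_1,y_2\ne0}\frac{y_1^TS_{12}y_2}{(y_1^TS_{11}y_1)^{1/2}(y_2^TS_{22}y_2)^{1/2}}.
\]
This is the smallest principal angle between the row spaces of $B_1A_1^{-1/2}$ and $B_2A_1^{-1/2}$. It is unchanged by block-diagonal congruence. The proof below uses the known optimal scaling of a positive definite matrix with two blocks; see \cite{els82}.

\begin{theorem}[Attainable intervals, $\sP^{-1}\sA$]\label{thm:arrow}
Fix an unregularized $\sA$, and let $0<a\le b$ and $0<c\le d$. Some preconditioner places the spectrum of $\sP^{-1}\sA$ in $[-b,-a]\cup[c,d]$ if and only if
\begin{equation}\label{eq:arrowint}
a<d\qquad\text{and}\qquad \frac1a-\frac1d\ \ge\ \cot^2\Big(\frac\theta2\Big)\Big(\frac1b-\frac1c\Big).
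\end{equation}
\end{theorem}

\begin{proof}
\textbf{Necessity.} Replace $\sA$ by $\sP^{-1/2}\sA\sP^{-1/2}$. Let $y$ be a unit vector in the last two blocks and let $x=(0,y)$. Then $x^T\sA x=0$ and $x^T\sA^{-1}x=-y^TS^{-1}y$. On the spectrum we have
\[
\frac{(\lambda+b)(\lambda-c)}{\lambda}\ge0,\qquad\frac{(\lambda+a)(\lambda-d)}{\lambda}\le0.
\]
Evaluating the quadratic forms of these two functions of $\sA$ at $x$ gives
\[
\frac1b-\frac1c\le y^TS^{-1}y\le\frac1a-\frac1d.
\]
In particular, $a<d$. Now take maximizers in the definition of $\theta$, scaled so that $y_i^TS_{ii}y_i=1$. The vectors $(y_1,\pm y_2)$ have equal lengths, and the quadratic form of $S$ takes the values $2(1\pm\cos\theta)$ on them. The condition number of $S$ is thus at least $\cot^2(\theta/2)$, and \eqref{eq:arrowint} follows.

\textbf{Sufficiency.} Let $\gamma=(1-\cos\theta)(1/a-1/d)$, and apply the congruence $\diag(A_1,\gamma S_{11},\gamma S_{22})^{-1/2}$. The leading block becomes $I$. The singular values $\sigma$ of the stacked constraint matrix satisfy $|\gamma\sigma^2-1|\le\cos\theta$. By \eqref{eq:arrowint},
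\[
\frac1b-\frac1c\le\sigma^{-2}\le\frac1a-\frac1d.
\]
For each $\sigma$ we can therefore choose $\nu\in[a,b]$ and $p\in[c,d]$ with $1/\nu-1/p=\sigma^{-2}$. Let $w=p-\nu>0$. Scale the corresponding right singular direction by $\sqrt w$, and scale the kernel of the constraint matrix by $\sqrt c$. This congruence acts only on the first block. The resulting matrix is orthogonally similar to a direct sum of blocks
\[
[\,c\,]\qquad\text{and}\qquad\begin{bmatrix}w&\sigma\sqrt w\\ \sigma\sqrt w&0\end{bmatrix}.
\]
Since $\sigma^2w=p\nu$, the eigenvalues of the $2\times2$ block are $p$ and $-\nu$.
\end{proof}

\begin{remark}
Bradley \& Greif \cite{bg26} observed that Schur complement preconditioners appear to cluster the eigenvalues less well for $\sA$ than for $\sT_3$. For unregularized matrices and unrestricted preconditioners, the comparison of enclosing intervals is reversed. Condition \eqref{eq:triint} implies \eqref{eq:arrowint} for every $\theta$, and only the block-arrow form allows $b\le c$.

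The difference comes from keeping $A_1$ as the first block of $\sP$. That choice gives $w=1$ and $\nu(1+\nu)=\sigma^2$, and hence
\[
b(1+b)\ge\cot^2(\theta/2)\,a(1+a).
\]
Augmenting the first block is known to give clusters near $\pm1$ \cite{bb26,ggv06}. Theorem~\ref{thm:arrow} shows exactly how much asymmetry between the two clusters a given angle permits.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The depth of a saddle-point structure is visible in its spectrum. For the double saddle-point classes of Table~\ref{tab:double}, it shows only through interlacing inequalities. From four blocks on it can impose further, nonconvex, conditions. For unregularized block-tridiagonal systems, these conditions are the only restrictions on what a positive definite block-diagonal preconditioner can achieve.

Two problems are not settled here. The first concerns $\sT_k$ with $k\ge4$, unequal block sizes, and regularization beyond the first block. Theorem~\ref{thm:main} constrains the spectrum of each such matrix through its diagram, but we have not shown that every filling can be realized with the same block sizes and zero blocks. The second is to prescribe the eigenvalues or singular values of the individual blocks together with the spectrum, since the diagonal matrices constructed here need not preserve those data.

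\end{document}
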